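\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\RP}{\mathbb{RP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\begin{document}

\title{Time--Reversal Symmetry Breaking in the Ground State of the
$k$--Body Embedded Gaussian Orthogonal Ensemble for Bosons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bosonic embedded orthogonal ensemble describes $m$ Bosons in $l$
degenerate levels with a random $k$--body interaction that is invariant
under time reversal. We ask how often the ground state breaks this
symmetry spontaneously. For fixed $k,l\ge2$ and $m\to\infty$ there are
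almost surely only two possibilities. Either the Bosons condense into one
real orbital, or the condensate is fragmented and the two lowest levels
form a doublet with a splitting exponentially small in $m$. We prove that
neither possibility prevails when subsequently $l\to\infty$. The
probability of a real condensate tends to an explicit number
$P_k\in(0,1)$, with $P_2\approx0.634$. In the remaining cases two orbitals
share the Bosons equally. The centered and rescaled binding energy has the
limiting distribution function $\exp(-e^{-x}-ae^{-x/2})$, with $a$
explicit. The results for the energy and the occupation numbers also hold
in the joint limit $l\to\infty$, $m/l^{(k+3)/2}\to\infty$, with $k$ fixed.
\end{abstract}

\section{Introduction}
\label{int}

The embedded ensembles of Mon and French~\cite{mon} model a many--body
system by drawing a random $k$--body interaction and letting it act on $m$
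particles in $l$ levels. Asaga, Benet, Rupp and Weidenm\"uller~\cite{asa}
analyzed the Bosonic ensembles and singled out the dense limit,
$m\to\infty$ at fixed $k$ and $l$. They showed that ergodicity fails
there: the centroid and the width of the spectrum keep fluctuating from
member to member. These fluctuations disappear as $l$ grows. In numerical
spectra for $l=2$ they also found overlapping ladders of levels and
eigenfunctions localized in Fock space.

Hern\'andez--Quiroz and Benet~\cite{her} later observed many
quasi--degenerate doublets in the orthogonal ensemble with $l=2$, and
traced them to pairs of classical tori exchanged by time reversal. Recent
analytical work treats the level density and correlation functions in a
double--scaling limit~\cite{tal}. Less is known about the ground state.
Its spin and its condensate structure have been studied for rotationally
invariant random interactions~\cite{bij,whi}. For the ensembles of
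Ref.~\cite{asa}, Chavda {\it et al.}~\cite{cha} fitted modified Gumbel
laws to the lowest eigenvalue and noted that no analytical approach to its
distribution was available.

Here we ask for the probability that the ground state of the orthogonal
ensemble breaks time--reversal symmetry in the dense limit. We have not
found this question in the literature. It leads to an unusually close
competition. The energy of a condensate is a Gaussian random function of
its orbital. The real orbitals form a manifold of half the dimension of
the complex ones, but their energy has twice the variance of that of a
typical complex orbital. For $l\to\infty$ the two effects cancel in the
leading term of the optimal energy. They cancel again in the logarithmic
correction. The outcome is decided by the fluctuations, and its
probability depends on the constant prefactors in the numbers of
stationary condensates. For two--body forces we find that the symmetry is
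broken in about $37\%$ of the members. Thus the structure of the ground
state fails to be self--averaging even for $l\to\infty$.

Our main tool is the Kac--Rice formula, used as in the theory of spherical
spin glasses~\cite{fyo,auf}. On real orbitals the condensate energy is the
spherical $2k$--spin Hamiltonian. For that model Subag~\cite{sub} computed
the second moment of the number of critical points, and Subag and
Zeitouni~\cite{sz} proved a Gumbel law for the optimum. Landscapes defined
by holomorphic random polynomials were studied in Refs.~\cite{ken,dar}.
Our problem involves a Hermitian form with real coefficients, whose
variance is not constant. It requires the exact prefactor for the complex
optima, the exclusion of all orbitals intermediate between real and
isotropic ones, and the joint law of the real and the complex optimum.
The works just cited do not provide these.

Section~\ref{def} defines the model and states the results.
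Sections~\ref{har} to~\ref{num} are devoted to counting stationary
condensates. In Section~\ref{top} we describe the best of them, and in
Section~\ref{max} we derive the law of the optimum. Section~\ref{qua}
returns to the $m$--body problem, and Section~\ref{con} concludes. Some
elementary inequalities are proved in the Appendix.

\section{Definitions and Results}
\label{def}

We fix $k\ge2$ and write
\[
p=2k\,,\qquad d=l-1\,,\qquad \gamma=1/(p-1)\,.
\]
The ensemble average is denoted by $\E$, and a bar means complex
conjugation. Let ${\cal B}^\dagger_\alpha$ create the normalized
$k$--Boson occupation--number state $\alpha$. The ensemble BEGOE($k$) of
Ref.~\cite{asa} is
\begin{equation}
V_k=\sum_{\alpha,\beta}v_{\alpha\beta}\,{\cal B}^\dagger_\alpha
{\cal B}_\beta\,,\qquad
\E\,v_{\alpha\beta}v_{\alpha'\beta'}=\delta_{\alpha\alpha'}
\delta_{\beta\beta'}+\delta_{\alpha\beta'}\delta_{\beta\alpha'}\,,
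\end{equation}
where $v$ is a centered, real symmetric Gaussian matrix. Let
$E_0\le E_1\le\dots$ be the eigenvalues of $V_k$ for $m\ge k$ Bosons. They
are almost surely simple, because the discriminant is a polynomial in $v$
which does not vanish when $v$ is induced by a generic one--body operator.
We may therefore take the ground state $\Psi$ to be real. Its one--body
density matrix, normalized to unit trace, is $D^{(1)}$. The eigenvalues of
$D^{(1)}$ are the fractions of Bosons in the natural orbitals.

For a unit vector $z\in\mathbb C^l$, the condensate $z^{\otimes m}$ has
the energy $-\binom mk h(z)$, where
\begin{equation}
h(z)=-\langle z^{\otimes k},v\,z^{\otimes k}\rangle\,,\qquad
M=\max_{|z|=1}h(z)\,.
\end{equation}
We call $h$ the Hartree function. It is defined on $\CP^d$, and time
reversal gives $h(\bar z)=h(z)$. The points $z$ and $\bar z$ are called
equivalent. We put
\begin{equation}
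\rho(z)=|z^Tz|\,,\qquad R(z)={\rm Re}\,zz^\dagger\,.
\end{equation}
Up to a phase, $z=\cos\phi\,e_1+i\sin\phi\,e_2$ with $e_1,e_2$ real and
orthonormal and $\cos2\phi=\rho$. Hence the two largest eigenvalues of
$R(z)$ are $(1\pm\rho)/2$. A point is real, i.e., lies in $\RP^d$, if and
only if $\rho=1$. We call it isotropic if $\rho=0$.

The first theorem says what symmetry breaking means in the dense limit.
Its proof uses standard mean--field methods.

\begin{theorem}
\label{th1}
Fix $k,l\ge2$. Almost surely $h$ has a maximizer $z_*$ which is unique up
to equivalence, and the following holds as $m\to\infty$. We have
$D^{(1)}\to R(z_*)$. If $z_*$ is real, $(E_1-E_0)/m^{k-1}$ has a positive
limit. If $z_*$ is not real, $E_1-E_0=O(e^{-cm})$ with some $c=c(v)>0$.
\end{theorem}

To state the main result, let $q$ be the unique root in $(0,1)$ of
\begin{equation}
\label{q}
\ln\frac{p-1}{q}=\frac{(1+q)(p-1-q)}{pq}\,,
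\end{equation}
and define
\begin{gather}
u_0=(1+q)\sqrt{\frac{p-1}{pq}}\,,\qquad
\theta=(1-\gamma q)\sqrt{\frac{p-1}{pq}}\,,\qquad
a=\Bigl[\frac{2pq\,(1-\gamma q)}{(p-1)(1-q)}\Bigr]^{1/4},\nonumber\\
\label{U}
U(x)=\sqrt{2d}\,u_0+\frac{x-\ln(bd)}{\theta\sqrt{2d}}\,,\qquad
b=4\sqrt2\,\pi\theta\,(1-q)^{1/2}(1-\gamma q)^{3/2}\,.
\end{gather}

\begin{theorem}
\label{th2}
Fix $k\ge2$ and let $l\to\infty$.

(i) The probability that $z_*$ is real tends to
\begin{equation}
\label{P}
P_k=\int_0^\infty a\,e^{-ay-y^2}dy
=\frac{\sqrt\pi\,a}{2}\,e^{a^2/4}\,{\rm erfc}(a/2)\ \in(0,1)\,.
\end{equation}
With probability tending to one, $z_*$ is real or $\rho(z_*)\le l^{-2/5}$.
For every $x$,
\begin{equation}
\label{F}
\Prob\bigl(M\le U(x)\bigr)\to{\cal F}(x)=\exp\bigl(-e^{-x}-a\,e^{-x/2}\bigr)\,.
\end{equation}

(ii) Let also $m/l^{(k+3)/2}\to\infty$. Then Eq.~(\ref{F}) holds with
$-E_0/\binom mk$ in place of $M$. The two largest eigenvalues of $D^{(1)}$
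converge in distribution to a pair which equals $(1,0)$ with probability
$P_k$ and $(\frac12,\frac12)$ with probability $1-P_k$.
\end{theorem}

By Theorem~\ref{th1}, $1-P_k$ is also the limiting probability of a
ground--state doublet when the dense limit is taken first. For $k=2$ the
formulas give $q\approx0.5864$, $a\approx1.321$ and $P_2\approx0.634$. For
large $k$, Eq.~(\ref{q}) yields $q\sim1/\ln k$, so that
$P_k\sim\frac{\sqrt\pi}{2}(2/\ln k)^{1/4}$.

In Sections~\ref{har} to~\ref{max}, $c$ and $C$ denote positive constants
independent of $l$, and estimates are meant for large $l$.

\section{The Hartree Function}
\label{har}

We collect the Gaussian properties of $h$. When taking derivatives in
$\mathbb C^l$ we regard $h$ as a homogeneous real polynomial of degree
$p$.

\subsection{Covariance}

From the second moments of $v$ we obtain
\begin{equation}
\label{cov}
\E\,h(z)h(w)=|\langle z,w\rangle|^p+|z^Tw|^p\,.
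\end{equation}
The law of $h$ is invariant under $O(l)$. It is the law of
$[f(z)+f(\bar z)]/\sqrt2$, where $f$ is the Hartree function of the
unitary ensemble, with covariance $|\langle z,w\rangle|^p$. We use the
metric $\cos\dist(z,w)=|\langle z,w\rangle|$ and the overlap
\[
r(z,w)=\max\bigl(|\langle z,w\rangle|,|z^Tw|\bigr)\,.
\]
The {\it height} of $z$ is $u=h(z)/\sqrt{2d}$.

Along a geodesic, $h$ is a trigonometric polynomial of degree $p$. By
Bernstein's inequality its $j$th derivative is bounded by
$p^j\|h\|_\infty$. A union bound over a $1/(2p)$--net then gives, for all
large $K$,
\begin{equation}
\label{sup}
\Prob\bigl(\|h\|_\infty>K\sqrt l\,\bigr)\le e^{-cK^2l}\,.
\end{equation}

\subsection{The Kac--Rice Formula}

We split $\CP^d$ into the real stratum $\RP^d$ and its complement. Their
dimensions are $\nu d$ with $\nu=1$ and $\nu=2$, respectively. Gradients
and Hessians are taken along the stratum unless they are called
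{\it full}. Since $h(\bar z)=h(z)$, a critical point on $\RP^d$ is also
critical on $\CP^d$.

A {\it configuration} ${\bf z}$ is a point or a pair of points. Its jet
$J$ consists of the values and gradients of $h$ at these points. We call
${\bf z}$ {\it regular} if $\Cov J$ is invertible.

\begin{lemma}
\label{reg}
Every point is regular. A pair $(z,w)$ is regular if $R(z)$ and $R(w)$
have different ranges. Almost surely the maximizer of $h$ is unique up to
equivalence.
\end{lemma}

\begin{proof}
The matrix $R$ determines ${\rm Im}\,zz^\dagger$ up to a sign, and
smoothly so on each stratum. Thus $R$ separates inequivalent points and is
an immersion on each stratum. For real symmetric $X,Y$, the compression
$v$ of $X\otimes Y\otimes1$ gives $-h=\tr(XR)\tr(YR)$. Hence the support
of the law of $h$ contains all real polynomials of degree at most two in
$R$. This proves the first claim. It also shows that
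$\Var[h(z)-h(w)]>0$ for inequivalent points. A continuous Gaussian process
with this property on a compact metric space almost surely has a unique
maximizer (Ref.~\cite{kim}, Lemma 2.6).

The values and gradients of a quadratic polynomial at $R_1\ne R_2$ obey
only one linear relation, the trapezoidal rule on the segment joining
these points. It involves the derivatives along $R_2-R_1$ at both ends. So
a pair is regular unless $R_2-R_1$ is tangent to the respective strata at
both ends. Tangency at $R_1$ forces the quadratic form of $R_2-R_1$ to
vanish on $\ker R_1$. As $R_2\ge0$, this gives
$\ker R_1\subset\ker R_2$. Tangency at both ends therefore implies equal
ranges.
\end{proof}

For regular ${\bf z}$, the field conditioned on $J=({\bf U},0)$ is
realized by
\begin{equation}
\label{cond}
\tilde h(w)=h(w)+\Cov\bigl(h(w),J\bigr)(\Cov J)^{-1}\bigl[({\bf U},0)-J\bigr]\,.
\end{equation}
Let $\varphi_{\bf z}$ be the density of $J$. Critical points are almost
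surely nondegenerate along their stratum. For Borel $\Phi\ge0$ supported
on regular configurations, the Kac--Rice formula (Ref.~\cite{aza},
Chapter~6) reads
\begin{equation}
\label{KR}
\E\sum_{{\bf z}\ {\rm critical}}\Phi({\bf z},h)=\int d{\bf z}\,d{\bf U}\,
\varphi_{\bf z}({\bf U},0)\,\E\Bigl[\Phi({\bf z},\tilde h)\prod_i
|\det\Hess\tilde h(z_i)|\Bigr]\,.
\end{equation}
Every configuration can be rotated into $\mathbb C^4$ by an element of
$O(l)$. A {\it compact family} is the set of all rotations of a compact
set of regular configurations in $\mathbb C^4$, with prescribed strata and
independent of $l$. On such a family $(\Cov J)^{-1}$ is bounded uniformly
in $l$. For bounded heights we then have
$\|\tilde h\|_\infty\le C(\|h\|_\infty+\sqrt l)$, so that Eq.~(\ref{sup})
also holds for $\tilde h$.

\subsection{Transverse Derivatives}
\label{tra}

Let ${\cal E}\subset\mathbb R^l$ be a subspace of dimension at most four
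whose complexification contains ${\bf z}$, and let $n=l-\dim{\cal E}$. We
expand $h$ by its degree in the variables transverse to ${\cal E}$. By
Eq.~(\ref{cov}), terms of different degree are independent.

The transverse gradients come from degree one. They form $n$ independent
and identically distributed groups, one for each vector $e$ of an
orthonormal basis of ${\cal E}^\perp$. List $z_i$ for each real point and
$z_i,\bar z_i$ for each nonreal point. Let $G$ be the Gram matrix of this
list, and let $G'_{ij}=G_{ij}|G_{ij}|^{p-2}$. Differentiation of
Eq.~(\ref{cov}) shows that $G'$ is the correlation matrix of a group, if
we use $\partial_eh$ at real points and
$(\partial_e\pm i\partial_{ie})h$ at nonreal ones. The density of a group
at zero is
\begin{equation}
\label{grad}
(\det G')^{-1/2}\prod_i\omega_{\nu_i}\,,\qquad
\omega_1=(4\pi p)^{-1/2}\,,\quad\omega_2=(2\pi p)^{-1}\,.
\end{equation}

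At a point of height $u$, homogeneity gives
\begin{equation}
\label{hess}
\Hess h=\sqrt{2dp(p-1)}\,(Q-t)\,,\qquad t=u\sqrt{p/(p-1)}\,,
\end{equation}
where $Q$ is the rescaled Euclidean Hessian on the tangent space. Its
transverse block $Q_\perp$ comes from degree two and is not affected by
the conditioning. Choose the phase so that $z^Tz=\rho$, and put
$\kappa=\rho^{p-2}$ and $\alpha_\pm^2=(1\pm\gamma)/2$. The quadratic term
of $|1+\epsilon|^p$ is $k^2|\epsilon|^2+k(k-1)\,{\rm Re}\,\epsilon^2$.
Using this in both terms of Eq.~(\ref{cov}), we find that the full
transverse block, in complex coordinates $(\xi,\bar\xi)$, is
\begin{equation}
\label{Q}
\frac1{\sqrt d}\begin{pmatrix}\alpha_+A&\alpha_-\bar B\\
\alpha_-B&\alpha_+\bar A\end{pmatrix}.
\end{equation}
Here $A=A^\dagger$ and $B=B^T$ are independent centered Gaussian
$n\times n$ matrices with
\begin{gather*}
\E A_{ij}A_{i'j'}=\delta_{ij'}\delta_{ji'}+\kappa\,\delta_{ii'}\delta_{jj'}\,,\\
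\E B_{ij}\bar B_{i'j'}=\delta_{ij'}\delta_{ji'}+\delta_{ii'}\delta_{jj'}\,,
\qquad\E B_{ij}B_{i'j'}=\kappa\,\E B_{ij}\bar B_{i'j'}\,.
\end{gather*}
At a real point $\kappa=1$, and the matrix splits into the two GOE blocks
$(\alpha_+A\pm\alpha_-B)/\sqrt d$. The first one is $Q_\perp$. The second
one belongs to the imaginary directions.

\section{Determinants}
\label{det}

The constant $a$ depends on the precise asymptotics of the determinants in
Eq.~(\ref{KR}). For $t>2$ we write
\[
t=g+1/g\,,\quad0<g<1\,,\qquad\Omega(t)=g^2/2-\ln g\,.
\]
Then $\Omega'(t)=g$ is the Stieltjes transform of the semicircle. We call
a point {\it $\delta$--admissible} if it is real or has $\rho\le\delta$.

\begin{lemma}
\label{dets}
Let $\zeta>0$, and let the heights range over a compact interval on which
$t\ge2+2\zeta$. The following statements hold uniformly for the
conditioned field $\tilde h$.

(a) At each point of a configuration from a compact family,
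$\|\det(t-Q)\|_{L^2}\le Ce^{\nu d\Omega}$.

(b) There is $\delta_0\in(0,\frac12]$ such that at a single
$\delta_0$--admissible point the full matrix $Q$ has norm at most
$2+\zeta$, with probability at least $1-e^{-cl}$.

(c) At a single point,
\begin{equation}
\label{sharp}
\E|\det(t-Q)|\sim\begin{cases}
e^{d\Omega}(1-g^2)^{-1/2}&\text{if the point is real},\\
e^{2d\Omega}(1-g^2)^{-1/2}(1-\gamma g^2)^{-3/2}&\text{if }\rho\to0.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
{\it The transverse block.} For the matrix~(\ref{Q}) we write
$\det(t-Q_\perp)$ as an integral over Grassmann vectors
$\psi,\bar\psi,\chi,\bar\chi$ with $n$ components each. After the average
the exponent is $t(\bar\psi\psi+\bar\chi\chi)-S/(4d)$, where
\begin{align*}
S={}&(\bar\psi\psi+\bar\chi\chi)^2+\gamma(\bar\psi\psi-\bar\chi\chi)^2
+\gamma(\bar\psi\bar\chi+\psi\chi)^2-\gamma(\bar\psi\bar\chi-\psi\chi)^2\\
&+\kappa(\bar\psi\chi+\bar\chi\psi)^2
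-\kappa\gamma(\bar\psi\chi-\bar\chi\psi)^2\,.
\end{align*}
We linearize the six squares with independent standard normal variables
$y_0,\dots,y_5$. The Grassmann integral becomes the $n$th power of a
Pfaffian of order four, and we obtain the exact formula
\begin{gather}
\label{exact}
\E\det(t-Q_\perp)=\E\Bigl[\Bigl(t+\frac{iy_0}{\sqrt{2d}}\Bigr)^2
+\frac{Z}{2d}\Bigr]^n,\\
Z=\gamma(y_1^2+y_2^2+y_3^2)+\kappa y_4^2+\kappa\gamma y_5^2\,.\nonumber
\end{gather}
The shift $y_0\to y_0+ig\sqrt{2d}$ turns the right--hand side into
\[
g^{-2n}e^{dg^2}\,\E\,e^{-ig\sqrt{2d}\,y_0}
\Bigl[\Bigl(1+\frac{igy_0}{\sqrt{2d}}\Bigr)^2+\frac{g^2Z}{2d}\Bigr]^n.
\]
Since $d-3\le n\le d$, the integrand converges to
$\exp[g^2(y_0^2+Z)/2]$ and is bounded in modulus by this function. As
$g<1$, dominated convergence gives, uniformly in $\kappa\in[0,1]$,
\begin{equation}
\label{perp}
\E\det(t-Q_\perp)\sim\frac{g^{-2n}e^{dg^2}}
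{\sqrt{(1-g^2)(1-\gamma g^2)^3(1-\kappa g^2)(1-\kappa\gamma g^2)}}\,.
\end{equation}
At a real point the same steps give
$\E(t+iy_0/\sqrt d)^n\sim g^{-n}e^{dg^2/2}(1-g^2)^{-1/2}$.

We need the following bound from Ref.~\cite{ban}. Let $X$ be a centered
self--adjoint Gaussian matrix of size $N$. Let $\sigma^2=\|\E X^2\|$, and
let $s^2$ be the norm of the covariance matrix of its entries. Then
\begin{equation}
\label{bbvh}
\E\|X\|\le2\sigma+C(s\sigma)^{1/2}(\ln N)^{3/4}\,.
\end{equation}
For the matrix~(\ref{Q}), $\E X^2$ is $1+O(1/l)$ times the identity, and
$s^2=O(1/l)$. By Gaussian concentration its norm exceeds $2+\zeta$ with
probability at most $e^{-cl}$. Crossing pairings do not contribute to the
limits of its moments, so its spectrum obeys the semicircle law.

{\it Part (a).} Let ${\cal D}(X)=\prod_j\max(|t-\lambda_j(X)|,\zeta)$.
Then ${\cal D}(X)\ge|\det(t-X)|$, and ${\cal D}(X)=\det(t-X)$ if
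$\|X\|\le2+\zeta$. By the Hoffman--Wielandt inequality,
$\ln{\cal D}(Q_\perp)$ is a $C$--Lipschitz function of independent
standard normal variables. Hence
$\|{\cal D}(Q_\perp)\|_{L^4}\le C\,\E{\cal D}(Q_\perp)$. With the bound on
the norm this implies
\[
\E{\cal D}(Q_\perp)\sim\E|\det(t-Q_\perp)|\sim\E\det(t-Q_\perp)\,.
\]
The matrices $Q$ and $Q_\perp\oplus0$ differ by a matrix of bounded rank.
Therefore ${\cal D}(Q)\le{\cal D}(Q_\perp)\,e^{C(1+\|Q\|)}$. By
Eq.~(\ref{sup}) for $\tilde h$, the last factor is bounded in $L^4$. This
proves (a). At a single real point we may take $n=d$ and $Q=Q_\perp$,
which proves (b) and (c) in that case.

{\it Part (b).} At a single nonreal point we take $n=d-1$. The matrix $Q$
consists of three independent blocks: $Q_\perp$, a $2\times2$ block
$Q_\parallel$, and a $2\times2n$ block $Y$ made of $n$ independent
centered $2\times2$ pieces. The mean of $Q_\parallel$, and the covariances
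of $\sqrt d\,Q_\parallel$ and of the pieces of $\sqrt d\,Y$, are
independent of $l$ and continuous in $\rho$.

At $\rho=0$ the term $|z^Tw|^p$ in Eq.~(\ref{cov}) is a product of
$p\ge4$ vanishing factors. In $\Cov(Q,J)$ and in $\Cov Y$ the derivatives
remove at most three of them, because it takes two transverse derivatives
to remove one factor. So at $\rho=0$ the matrix $Q$ is independent of $J$,
and $Y$ has the same law as for the unitary field $f$. Thus $Y$ has the
form~(\ref{Q}) with $A,B$ replaced by independent standard complex
Gaussian rows. It follows that $\|\E Q\|\to0$ and
$\|\E(Q-\E Q)^2\|\to1$ as $\rho\to0$ and $l\to\infty$. Now
Eq.~(\ref{bbvh}) and concentration give (b).

{\it Part (c).} We use
\[
\det(t-Q)=\det(t-Q_\perp)\,
\det\bigl[t-Q_\parallel-Y(t-Q_\perp)^{-1}Y^\dagger\bigr]\,.
\]
The two diagonal blocks of $(t-Q_\perp)^{-1}$ have equal traces. Given
$Q_\perp$ with norm at most $2+\zeta$, the last term in the bracket
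therefore has mean $(2d)^{-1}\tr(t-Q_\perp)^{-1}+o(1)$ and variance
$O(1/l)$. Also $Q_\parallel\to0$ in probability. So the second determinant
tends in probability to $(t-g)^2=g^{-2}$. Part (a) supplies uniform
integrability, and Eq.~(\ref{perp}) with $\kappa\to0$ gives the claim.
\end{proof}

\section{Mean Numbers of Critical Points}
\label{num}

We first bound these numbers up to powers of $l$. We then determine the
prefactors for the two kinds of points that matter.

\subsection{Exponential Order}

For $t>2$, the complexity of the spherical $p$--spin model~\cite{auf} is
\begin{equation}
\Theta(u)=\tfrac12+\tfrac12\ln(p-1)+\Omega(t)-\tfrac12u^2\,.
\end{equation}
It is concave, with $\Theta'=-\sqrt{(p-1)/p}\,(1-\gamma g^2)/g<0$. It is
positive at $t=2$ and tends to $-\infty$. The equation $\Theta=0$ is
Eq.~(\ref{q}) with $q=g^2$. Hence $q$ is unique, $\Theta(u_0)=0$ and
$\Theta'(u_0)=-\theta$.

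Let $\Sigma$ be the covariance matrix of the values $h(z_i)$ conditioned
on the gradients. It does not depend on $l$. For a regular configuration
with heights ${\bf u}$ we define
\begin{equation}
\label{Xi}
\Xi({\bf z},{\bf u})=\sum_i\nu_i\Bigl[\Theta(u_i)+\frac{u_i^2}2\Bigr]
+\frac12\ln\frac{\det G}{\det G'}-{\bf u}^T\Sigma^{-1}{\bf u}\,.
\end{equation}
This function is continuous with values in $[-\infty,\infty)$. Let
${\cal S}$ be an $O(l)$--invariant set of pairs $({\bf z},{\bf u})$, with
${\bf z}$ in a fixed compact family and heights as in Lemma~\ref{dets}. We
claim that
\begin{equation}
\label{count}
\E\,\#\{\text{critical configurations in }{\cal S}\}\le
l^C\exp\bigl[(d-4)\sup\nolimits_{\cal S}\Xi\bigr]\,.
\end{equation}
To see this we use Eq.~(\ref{KR}) with $\dim{\cal E}=4$. The part of $J$
of transverse degree zero has density at most
$C\exp(-d\,{\bf u}^T\Sigma^{-1}{\bf u})$. The rest is given by
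Eq.~(\ref{grad}). The determinants are bounded by Eq.~(\ref{hess}),
Lemma~\ref{dets}(a) and the Cauchy--Schwarz inequality. The volumes of the
strata are
\begin{equation}
\label{vol}
|\RP^d|=\frac{\pi^{l/2}}{\Gamma(l/2)}\sim\frac1{\sqrt2}
\Bigl(\frac{2\pi e}d\Bigr)^{d/2},\qquad|\CP^d|=\frac{\pi^d}{d!}\,.
\end{equation}
Finally, for uniformly distributed points, Wishart's formula shows that
$G$ has a density proportional to $(\det G)^{(d-\sum\nu_i)/2}$ on a fixed
convex body. Since $\det G$ has its maximum $1$ at the interior point
$G=1$, the normalizing factor is at most $l^C$. The product of these
factors gives Eq.~(\ref{count}).

The next lemma is proved in the Appendix.

\begin{lemma}
\label{ineq}
(a) For a real point, $\Xi=\Theta(u)$. There is $\epsilon_0>0$, with
$t(u_0-\epsilon_0)>2$, such that for all nonreal points
\[
\Xi\le2\Theta(u)-c\rho^2\quad(|u-u_0|\le\epsilon_0)\,,\qquad
\Xi\le-c(u-u_0)\quad(u\ge u_0)\,.
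\]
(b) Let $z,w$ be inequivalent, each of them real or isotropic, and both of
height $u_0$. Then $\Xi\le0$, and $\Xi<0$ if $r(z,w)>0$.
\end{lemma}

The pairs in (b) are regular by Lemma~\ref{reg}, since a real or isotropic
point is determined up to equivalence by the range of $R$. From now on
$\zeta$ and $\delta_0$ are the constants of Lemma~\ref{dets} for the
interval $|u-u_0|\le\epsilon_0$.

\subsection{Prefactors}

Put $r_l=l^{-2/5}$. Let $\lambda_1(U)$ be the mean number of real critical
points per unit interval of values $U=\sqrt{2d}\,u$. Let $\lambda_2(U)$ be
the same for conjugate pairs of critical points with $\rho\le r_l$.

At a real point, $\varphi=(4\pi)^{-1/2}e^{-U^2/4}(4\pi p)^{-d/2}$. For
$\rho\le r_l$ we have $\Sigma=1+O(\rho^4)$ and $\det G'=1-\rho^{2p-2}$.
Since $lr_l^4\to0$, this gives
$\varphi\sim(2\pi)^{-1/2}e^{-U^2/2}(2\pi p)^{-d}$. The mean of $\rho^2$
over $\CP^d$ is $2/(l+1)$, so these points fill a fraction $1-o(1)$ of the
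volume. Equations~(\ref{KR}), (\ref{hess}), (\ref{sharp}) and~(\ref{vol})
now yield, uniformly for $|u-u_0|\le\epsilon_0$,
\begin{equation}
\label{lam}
\lambda_1\sim\frac{e^{d\Theta(u)}}{\sqrt{8\pi(1-g^2)}}\,,\qquad
\lambda_2\sim\frac{e^{2d\Theta(u)}}{4\pi\sqrt{d\,(1-g^2)(1-\gamma g^2)^3}}\,.
\end{equation}
At $U=U(x)$ we have $e^{2d\Theta}\sim bd\,e^{-x}$, $g^2\to q$ and
$dU=dx/(\theta\sqrt{2d})$. Thus, locally uniformly in $x$,
\begin{equation}
\label{lim}
\lambda_1\,dU\sim\frac a2\,e^{-x/2}dx\,,\qquad\lambda_2\,dU\sim e^{-x}dx\,.
\end{equation}
The powers of $d$ have cancelled in both expressions. This is the
coincidence described in the Introduction.

\section{The Top of the Landscape}
\label{top}

Mean numbers alone do not determine the law of the maximum. We show next
that the highest critical points are isolated, nearly orthogonal local
maxima.

Fix $K$ so large that Eq.~(\ref{sup}) holds for $h$, and for the fields
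conditioned at one $\delta_0$--admissible point with
$|u-u_0|\le\epsilon_0$. We call a critical point $z$ a {\it peak} if
$\|h\|_\infty\le K\sqrt l$ and the full Hessian at $z$ is at most
$-\zeta\sqrt l$. The bound on third derivatives gives constants
$\delta_1,c_1>0$ such that a peak $z$ is the only critical point within
distance $\delta_1$ of $z$, and
\begin{equation}
\label{well}
h(w)\le h(z)-c_1\sqrt l\,\dist(w,z)^2\qquad\text{for }\dist(w,z)\le\delta_1\,.
\end{equation}
For $u_0-\epsilon_0\le u\le u_0$, let $N(u)$ be the number of
$\delta_0$--admissible critical points with height in
$[u,u_0+\epsilon_0]$. Let $N'(u)$ count those which are not peaks. From
Eq.~(\ref{count}) we get the first of the bounds
\begin{equation}
\label{first}
\E N(u)\le l^Ce^{Cl(u_0-u)}\,,\qquad\E N'(u)\le l^Ce^{Cl(u_0-u)-cl}\,.
\end{equation}
For the second one we also use Lemma~\ref{dets}(b) and the
Cauchy--Schwarz inequality inside Eq.~(\ref{KR}).

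\begin{lemma}
\label{good}
For every $\delta\in(0,\delta_0]$ there are $\epsilon\in(0,\epsilon_0]$
and $c>0$ such that the following event ${\cal G}_\delta$ has probability
at least $1-e^{-cl}$.

(a) $\|h\|_\infty\le K\sqrt l$, and all heights are below $u_0+\epsilon$.

(b) Every critical point of height above $u_0-\epsilon$ is a
$\delta$--admissible peak. Two inequivalent such points have overlap at
most $\delta$.

(c) For every point $w$ of height above $u_0-\epsilon$ there is a peak
$z$ within distance $\delta_1$, so that Eq.~(\ref{well}) applies.

Moreover, fix $x<x'$, and let $X$ count the $r_l$--admissible critical
points with value in $[U(x),U(x')]$. Then
\begin{equation}
\label{ui}
\E\bigl[X\,1_{{\cal G}_\delta^c}\bigr]\to0\,.
\end{equation}
\end{lemma}

\begin{proof}
We discard events of exponentially small probability without further
mention. Part (a) holds for any fixed $\epsilon$. Indeed,
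Eqs.~(\ref{sup}) and~(\ref{count}) exclude real critical points above
$u_0+\epsilon/2$. By the Lipschitz bound, points above $u_0+\epsilon$ then
have distance at least $c\epsilon$ from $\RP^d$. They lie in a compact
family, where Lemma~\ref{ineq}(a) excludes critical points of that height.

Choose $\epsilon_1$ so small that Eq.~(\ref{first}) gives
$N'(u_0-\epsilon_1)=0$ and that $3\epsilon_1<c_1\delta_1^2/4$. We may
assume that all heights are below $u_0+\epsilon_1$. Consider a connected
component of the set of real points of height above $u_0-\epsilon_1$. Its
highest point is critical, hence a peak. By Eq.~(\ref{well}) the component
cannot reach distance $\delta_1/2$ from this peak. Now take a critical
point of height above $u_0-\epsilon_1/2$ within a sufficiently small fixed
distance of $\RP^d$. The nearest real point belongs to such a component.
So the critical point is within $\delta_1$ of a real peak and coincides
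with it.

The remaining nonreal points lie in a compact family. For any
$\delta'>0$, those with $\rho\ge\delta'$ and $|u-u_0|\le\epsilon$ have
$\Xi\le C\epsilon-c\delta'^2$. For small $\epsilon$ none of them is
critical. Thus all critical points above $u_0-\epsilon$ are
$\delta'$--admissible, and they are peaks if $\delta'\le\delta_0$.

Inequivalent peaks $z,w$ satisfy $\dist(w,\{z,\bar z\})\ge\delta_1$. By
compactness and Lemma~\ref{ineq}(b) we can choose $\delta'\le\delta$ and
then $\epsilon$ with the following two properties. The
$\delta'$--admissible pairs with this separation form compact families.
On them $\Xi\le-c$ whenever $r\ge\delta$ and $|u_i-u_0|\le\epsilon$.
Equation~(\ref{count}) completes (b). The argument with connected
components, now applied on $\CP^d$, gives (c).

For Eq.~(\ref{ui}), let $X_1$ count the peaks among the points counted by
$X$. By Eq.~(\ref{first}), $\E(X-X_1)\to0$ and $\E X_1\le l^C$. On the
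pairs of inequivalent peaks counted by $X_1^2$, Lemma~\ref{ineq}(b) and
continuity give $\Xi\le o(1)$. Hence $\E X_1^2\le e^{o(l)}$, and the
Cauchy--Schwarz inequality gives
$\E[X_11_{{\cal G}_\delta^c}]\le e^{o(l)-cl/2}$.
\end{proof}

\section{Distribution of the Maximum}
\label{max}

We apply Eq.~(\ref{KR}) to those critical points which are global maxima,
as in Chapter~7 of Ref.~\cite{aza}. We shall find that conditioning on one
high critical point hardly affects its competitors. This is the idea
behind the Chen--Stein coupling method~\cite{bar}. Here it leads to a
closed equation for $F(U)=\Prob(M\le U)$. The first step removes the
determinant from the expectation value.

\begin{lemma}
\label{ind}
Let ${\cal I}$ be an $O(l)$--invariant event, and let $W$ be a function of
the derivatives of $h$ of order at most two at one point $z$. Then
$|\Cov(W,1_{\cal I})|\le\|W\|_{L^2}\sqrt{2p/l}$.
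\end{lemma}

\begin{proof}
The linear functionals of $v$ form a subspace of
$(\mathbb R^l)^{\otimes p}$, with covariance proportional to the Euclidean
product. Let $\Pi$ project onto the span of the derivatives in question,
and let $P$ project $\mathbb R^l$ onto the range of $R(z)$. Each of these
derivatives is a sum of product tensors which still contain a factor $z$
or $\bar z$. Hence
\[
\Pi\le1-(1-P)^{\otimes p}\le\sum_{i=1}^pP^{(i)}\,,
\]
where $P^{(i)}$ acts on the $i$th factor. The average of $\Pi$ over $O(l)$
is therefore at most $2p/l$. The kernels $T_j$ of the Wiener chaos
expansion of $1_{\cal I}$ are $O(l)$--invariant. Conditioning on the
derivatives replaces $T_j$ by $\Pi^{\otimes j}T_j$. For $j\ge1$,
invariance gives
\[
\|\Pi^{\otimes j}T_j\|^2\le\langle T_j,(\Pi\otimes1)T_j\rangle
\le(2p/l)\,\|T_j\|^2\,.
\]
The conditional expectation of $1_{\cal I}$ thus has variance at most
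$2p/l$, and the claim follows.
\end{proof}

Let $z$ be $r_l$--admissible and $U\in[U(x),U(x')]$, with $x<x'$ fixed.
Let $\tilde h$ be the field~(\ref{cond}), and put
\[
W=|\det\Hess\tilde h(z)|\,/\,\E|\det\Hess\tilde h(z)|\,.
\]
By Lemma~\ref{dets}, $\|W\|_{L^2}\le C$. So events of probability $o(1)$
remain negligible with the weight $W$, and Lemma~\ref{ind} applies to $W$.
The covariance of $h(w)$ with the jet at $z$ has norm at most
$Cr(z,w)^{p-1}$. On the event $\|h\|_\infty\le K\sqrt l$ we therefore have
\begin{equation}
\label{pert}
|\tilde h(w)-h(w)|\le C_1\sqrt l\;r(z,w)^3\qquad\text{for all }w\,.
\end{equation}

Take any sequence $\eta$ with $l^{-2/3}\le\eta=o(l^{-1/2})$, and note that
$\sqrt l\,r_l^3=o(\eta)$. Let ${\cal A}$ be the event $\max\tilde h\le U$.
Let ${\cal A}'\subset{\cal A}$ be the event that all critical points of
$\tilde h$ inequivalent to $z$ have value at most $U-\eta$.

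\begin{lemma}
\label{coup}
If $\delta$ is small enough, then uniformly in $z$ and $U$,
\begin{align*}
\E[W1_{\cal A}]&\le F(U+\eta)+o(1)\,,\\
\E[W1_{{\cal A}'}]&\ge F(U-2\eta)
-\E\bigl[W1_{\{\tilde h\notin{\cal G}_\delta\}}\bigr]-o(1)\,.
\end{align*}
\end{lemma}

\begin{proof}
For a fixed unit vector $w$ and a Haar--distributed $O\in O(l)$,
\begin{equation}
\label{haar}
\Prob\bigl(r(z,Ow)\ge s\bigr)\le Ce^{-cls^2}\,.
\end{equation}
By invariance, the maximizer of $h$ thus has overlap at most $r_l$ with
$z$, with probability $1-o(1)$. Equation~(\ref{pert}) then gives
$\max\tilde h\ge M-\eta$. The upper bound follows from Lemma~\ref{ind}
with ${\cal I}=\{M\le U+\eta\}$.

For the lower bound we use ${\cal I}=\{M\le U-2\eta\}$. It suffices to
show that the following event has probability $o(1)$: $M\le U-2\eta$,
$h\in{\cal G}_{\delta_0}$, $\tilde h\in{\cal G}_\delta$, and ${\cal A}'$
fails. On this event $\tilde h$ has a critical point $w$ inequivalent to
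$z$ with $\tilde h(w)>U-\eta$. Part (b) of ${\cal G}_\delta$ gives
$r=r(z,w)\le\delta$. Since $h(w)\le U-2\eta$, Eq.~(\ref{pert}) forces
$C_1\sqrt l\,r^3>\eta$. Hence
\[
r\ge r_l\,,\qquad h(w)\ge U-2C_1\sqrt l\,r^3\,.
\]
For small $\delta$, part (c) of ${\cal G}_{\delta_0}$ applies to $w$. It
yields a $\delta_0$--admissible peak $w_*$ of $h$ with
$h(w)\le h(w_*)\le U$ and $\dist(w,w_*)\le Cr^{3/2}\le r/2$. Consequently
there is a dyadic number $s\in[r_l/4,2\delta]$ with
\[
r(z,w_*)\ge s\,,\qquad U-C\sqrt l\,s^3\le h(w_*)\le U\,.
\]
By invariance and Eqs.~(\ref{first}) and~(\ref{haar}), the mean number of
such critical points of $h$ is at most $l^C\exp(Cls^3-cls^2)$. For small
$\delta$ the sum over $s$ tends to zero, because $lr_l^2=l^{1/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}(i)]
By Eq.~(\ref{count}) and Lemma~\ref{ineq}(a), the mean number of critical
points with $r_l\le\rho\le\delta_0$, value above $U(x)$ and height below
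$u_0+\epsilon_0$ is at most $l^Ce^{-clr_l^2}$. Together with
Lemma~\ref{good}, this shows that a maximizer with value above $U(x)$ is
$r_l$--admissible, up to an event of probability $o(1)$.
Equation~(\ref{lam}) and the concavity bound
$\Theta(u)\le-\theta(u-u_0)$ then give
\begin{equation}
\label{tail}
\limsup_{l\to\infty}\,\bigl[1-F(U(x))\bigr]\le C(e^{-x}+e^{-x/2})\,.
\end{equation}

Pass to a subsequence along which $F(U(x))$ converges to a monotone
function $F_\infty(x)$ at its points of continuity. In Eq.~(\ref{KR}) let
$\Phi$ indicate that $z$ is an $r_l$--admissible global maximizer with
value in $(U(x),U(x')]$. By Lemma~\ref{reg} at most one equivalence class
is counted. We insert Lemma~\ref{coup} and Eq.~(\ref{lim}). The term
containing ${\cal G}_\delta$ integrates to $o(1)$ by Eq.~(\ref{ui}). A
shift of $U$ by $O(\eta)$ is a shift of $x$ by $o(1)$. We obtain
\begin{align}
\Prob\bigl(z_*\text{ real},\ U(x)<M\le U(x')\bigr)&\to
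\int_x^{x'}\frac a2\,e^{-y/2}F_\infty(y)\,dy\,,\label{re}\\
\Prob\bigl(z_*\text{ nonreal},\ U(x)<M\le U(x')\bigr)&\to
\int_x^{x'}e^{-y}F_\infty(y)\,dy\,.\nonumber
\end{align}
Adding these relations gives
$F_\infty'=(e^{-x}+\frac a2e^{-x/2})F_\infty$, and Eq.~(\ref{tail}) gives
$F_\infty(+\infty)=1$. Hence $F_\infty={\cal F}$ for every subsequence,
which proves Eq.~(\ref{F}). Since ${\cal F}(-\infty)=0$, the rescaled
maximum is tight, and the statement about $\rho(z_*)$ follows. We may also
let $x\to-\infty$ and $x'\to\infty$ in Eq.~(\ref{re}). With $e^{-y/2}$ as
the new variable this yields Eq.~(\ref{P}).
\end{proof}

By Lemma~\ref{coup}, the same limits are obtained with ${\cal A}'$ in
place of ${\cal A}$. So for every $\eta=o(l^{-1/2})$,
\begin{equation}
\label{lead}
\Prob\bigl(h(w)\le M-\eta\ \text{for all critical $w$ inequivalent to }
z_*\bigr)\to1\,.
\end{equation}

\section{The Many--Body Ground State}
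\label{qua}

We pass from $h$ to $V_k$ by the quantum de Finetti theorem
(Ref.~\cite{chr}, in the form of Eq.~(2.7) of Ref.~\cite{lnr}). For a
normalized $m$--Boson state $\Psi'$, let $\mu$ be the probability measure
on $\CP^d$ with density proportional to
$|\langle z^{\otimes m},\Psi'\rangle|^2$. Then the $j$--body density
matrices of $\Psi'$, normalized to unit trace, obey
\begin{equation}
\label{fin}
\Bigl\|D^{(j)}-\int(zz^\dagger)^{\otimes j}d\mu(z)\Bigr\|_1\le\frac{4jl}m\,.
\end{equation}
Put $H=V_k/\binom mk+M$ and $e_m=4kl\|v\|/m$. Since
$\langle V_k\rangle=\binom mk\tr(vD^{(k)})$, every state satisfies
\begin{equation}
\label{en}
\Bigl|\langle H\rangle-\int(M-h)\,d\mu\Bigr|\le e_m\,.
\end{equation}
The trial state $z_*^{\otimes m}$ has $\langle H\rangle=0$. For the ground
state, whose $D^{(1)}$ is real, we conclude that
\begin{gather}
\label{gs}
0\le-E_0\Big/\binom mk-M\le e_m\,,\qquad\int(M-h)\,d\mu\le e_m\,,\\
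\Bigl\|D^{(1)}-\int R\,d\mu\Bigr\|_1\le\frac{4l}m\,.\nonumber
\end{gather}

\subsection{The Joint Limit}

\begin{proof}[Proof of Theorem~\ref{th2}(ii)]
The matrix $v$ belongs to a GOE of dimension at most $l^k$. So
$e_m\le Cl^{1+k/2}/m=o(l^{-1/2})$ with probability tending to one. The
claim about $E_0$ follows from Eqs.~(\ref{F}) and~(\ref{gs}).

Choose $\eta=o(l^{-1/2})$ with $l^{1+k/2}/m=o(\eta)$. By Eq.~(\ref{gs}),
the set $\{h>M-\eta\}$ has measure $1-o(1)$ under $\mu$. By
Lemma~\ref{good}(c) and Eq.~(\ref{lead}), this set lies within distance
$o(1)$ of $\{z_*,\bar z_*\}$, with probability tending to one. Hence
$\|D^{(1)}-R(z_*)\|_1\to0$ in probability. The two largest eigenvalues of
$R(z_*)$ are $[1\pm\rho(z_*)]/2$, and part (i) completes the proof.
\end{proof}

\subsection{The Dense Limit}

\begin{proof}[Proof of Theorem~\ref{th1}]
Now $l$ and $v$ are fixed, $H$ is bounded uniformly in $m$, and constants
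may depend on $v$. Lemma~\ref{reg} and Eq.~(\ref{gs}) give
$D^{(1)}\to R(z_*)$.

{\it Nonreal maximizer.} Let $e_1,e_2$ be a real orthonormal basis of the
range of $R(z_*)$. Let $L$ be the one--body operator obtained by summing
$j=i(e_2e_1^T-e_1e_2^T)$ over all Bosons. It has integer spectrum, and $H$
changes it by at most $2k$. At $z_*$ and $\bar z_*$ we have
$\langle z,jz\rangle=\pm s$ with $s=\sqrt{1-\rho(z_*)^2}>0$.

Let $\Pi$ project onto $|L|\le sm/2$. By Eq.~(\ref{fin}), states in its
range have $\int\langle z,jz\rangle^2d\mu\le s^2/4+o(1)$. Their measures
keep a fixed mass away from $z_*$ and $\bar z_*$, so Eq.~(\ref{en}) gives
$\Pi H\Pi\ge c\,\Pi$. With $H\Psi=\lambda\Psi$ and $\lambda\le0$ we have
\[
\Pi\Psi=-\bigl[\Pi(H-\lambda)\Pi\bigr]^{-1}\,\Pi H(1-\Pi)\Psi\,.
\]
The inverse acts on a vector supported in $|L|\ge sm/2-2k$. It has a
geometrically convergent Neumann series whose $i$th term changes $L$ by at
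most $2ki$. So the component of $\Psi$ with $|L|\le2k$ has norm
$O(e^{-cm})$.

Put $\Psi'={\rm sgn}(L)\Psi$. Then $\|\Psi'\|\to1$. The vectors $\Psi'$
and $\Psi$ are orthogonal, since $\Psi$ is real and ${\rm sgn}(L)$ is
antisymmetric. Finally, $(H-\lambda)\Psi'=[H,{\rm sgn}(L)]\Psi$ involves
only the component just estimated. The variational principle gives
$E_1-E_0=O(m^ke^{-cm})$.

{\it Real maximizer.} Almost surely the full Hessian is nondegenerate at
every real critical point. This follows from Eq.~(\ref{KR}), because the
block belonging to the imaginary directions is a shifted GOE matrix. So
the full Hessian at $z_*$ is negative definite. The rest is the standard
Bogoliubov argument~\cite{lnss}, here for finitely many modes.

Let ${\cal N}$ count the Bosons outside the orbital $z_*$. We identify the
Hilbert space with the subspace ${\cal N}\le m$ of the Fock space of the
other $d$ modes. We sort the terms of $mH$ by the number of creation and
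annihilation operators of these modes. The linear terms vanish since $z_*$
is critical. As quadratic forms we find
\[
\pm(mH-H_2)\le Cm^{-1/2}({\cal N}+1)^{3/2}\,,
\]
where $H_2$ is the normally ordered quadratic Hamiltonian whose symbol is
$-\frac12$ times the full Hessian. This symbol is positive definite. So
$H_2$ is, up to a constant, a sum of $d$ oscillators with positive
frequencies. Its lowest eigenvalue is simple, and $H_2\ge c\,{\cal N}-C$.

Trial states with bounded ${\cal N}$ show that the upper limit of each
eigenvalue of $mH$ is at most the corresponding eigenvalue of $H_2$. For
the converse take smooth functions $\chi_1,\chi_2$ of
${\cal N}/(\epsilon m)$ with $\chi_1^2+\chi_2^2=1$, supported in
${\cal N}\le\epsilon m$ and ${\cal N}\ge\epsilon m/2$, respectively. As
$H$ changes ${\cal N}$ by at most $k$, we have
$H=\sum_i\chi_iH\chi_i+O((\epsilon m)^{-2})$. On the range of $\chi_2$,
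Eqs.~(\ref{fin}) and~(\ref{en}) give $H\ge c_\epsilon>0$. Thus
\[
mH\ge\chi_1\bigl[H_2-C\sqrt\epsilon\,({\cal N}+1)\bigr]\chi_1
+c_\epsilon m\chi_2^2-o(1)\,.
\]
We apply the min--max principle and let first $m\to\infty$ and then
$\epsilon\to0$. Each eigenvalue of $mH$ converges to the corresponding one
of $H_2$. Hence $m(E_1-E_0)/\binom mk$ tends to the smallest frequency.
\end{proof}

\section{Conclusions}
\label{con}

For every fixed rank $k\ge2$, the dense limit of BEGOE($k$) has two kinds
of ground states, and both keep a positive probability as $l\to\infty$.
With limiting probability $P_k$ the Bosons condense into a real orbital.
Otherwise the optimal orbital is complex and nearly orthogonal to its time
reverse. The exact ground state is then split evenly between two natural
orbitals and belongs to an exponentially close doublet. The rescaled
binding energy is distributed in the limit like the larger of two
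independent Gumbel variables whose scales differ by a factor of two. In
particular, this limit law is not one of the modified Gumbel laws that
have been fitted to small systems.

We have proved the doublet structure only when $m\to\infty$ is taken
first. The condition $m\gg l^{(k+3)/2}$ in the joint limit comes from the
general bound~(\ref{fin}), and we do not expect it to be optimal. We have
not estimated the rate of convergence in $l$.

\section*{Appendix: Proof of Lemma~\ref{ineq}}

Let $\Lambda$ be a linear functional of the jet in which the coefficients
of the values add up to one. If all heights equal $u$, the
Cauchy--Schwarz inequality gives
\begin{equation}
\label{test}
{\bf u}^T\Sigma^{-1}{\bf u}\ge u^2/\Var\Lambda\,.
\end{equation}
For $\langle z,w\rangle=r\in[0,1)$ we use the functional
\begin{gather*}
\Lambda_f(z,w)=f(z)+f(w)-\beta\,\partial_{w-rz}f(z)
-\beta\,\partial_{z-rw}f(w)\,,\\
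\beta=r^{p-1}/\Delta\,,\qquad\Delta=1-r^p+(p-1)r^{p-2}(1-r^2)\,.
\end{gather*}
For the unitary field $f$, differentiation of the covariance gives
\[
\Var\Lambda_f=2\tau(r)\,,\qquad\tau(r)=1+r^p-p\,r^{2p-2}(1-r^2)/\Delta\,.
\]
We put
\[
T=\frac{1-r^{2p-2}}{1-r^2}\,,\qquad
\Upsilon_u(r)=-\tfrac12\ln T+u^2\Bigl(1-\frac1\tau\Bigr)\,,\qquad
u_1^2=\frac{2(p-1)}{p-2}\ln(p-1)\,.
\]

{\it An inequality in one variable.} The negativity of $\Upsilon_u$ for
$u<u_1$ is due to Subag (Ref.~\cite{sub}, Lemma~7). We give a short proof
in a quantitative form. Write $N=p-1$ and $y=r^{p-2}$, and note that
$1+r^2\le T\le N$. We claim that
\begin{equation}
\label{tau}
1-\frac1\tau=\frac{(T-1)\,y}{(1+y)(T+Ny)}\le
\frac{T-1}{(\sqrt T+\sqrt N)^2}\le\frac{\ln T}{2u_1^2}\,.
\end{equation}
The equality is algebra, and the first inequality is that of Cauchy and
Schwarz. For the second one consider
$(\sqrt T+\sqrt N)^2\ln T/(T-1)$. Its logarithmic derivative with respect
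to $\ln T$ is at most $1/\ln T-(T+1)/[2(T-1)]\le0$ on $(1,N]$, and its
value at $T=N$ is $2u_1^2$. This proves Eq.~(\ref{tau}). It follows that
\begin{equation}
\label{ups}
0\le1-\frac1\tau\le\frac14\,,\qquad
\Upsilon_u(r)\le-\frac12\Bigl(1-\frac{u^2}{u_1^2}\Bigr)\ln(1+r^2)
\quad(0<u<u_1)\,.
\end{equation}
By Eq.~(\ref{q}),
\[
\frac{p-2}{2(p-1)}\,(u_1^2-u_0^2)=\ln q+\frac{1-q^2}{2q}>0\,,
\]
so $u_0<u_1$. We also note that $u_1^2\le p$, that $2u_1^2<6.6$ for $p=4$,
and that $2u_1^2<8.1$ for $p=6$.

{\it One point.} For a real point $\Sigma=2$ and $G=G'=1$, so
$\Xi=\Theta$. For a nonreal point with $z^Tz=\rho$ we take
$\Lambda=h(z)-\beta\,\partial_{\bar z-\rho z}h(z)$ with $r=\rho$. It has
the law of $\Lambda_f(z,\bar z)/\sqrt2$, and hence
$\Xi\le2\Theta(u)+\Upsilon_u(\rho)$. By Eq.~(\ref{ups}) this gives the
first bound in (a). The derivative of $2\Theta+\Upsilon_u$ with respect to
$u$ is
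\[
2g\sqrt{p/(p-1)}-2u/\tau\le\tfrac43u-\tfrac32u\,,
\]
since $2g<t$. This gives the second bound. From now on $u=u_0$.

{\it Two real points.} We take $\Lambda=\Lambda_h(z,w)/2$, which has
variance $\tau(r)$. Then $\Xi\le\Upsilon_{u_0}(r)$.

{\it An isotropic point $z$ and a real point $w$.} With $s=r^2$ we have
$\det G=1-2s$ and $\det G'=1-2s^{p-1}$, so $s\le\frac12$. We add to
$\frac23h(z)+\frac13h(w)$ the best multiple of the derivative at $z$ in
the direction of $w$. This derivative has variance $p$. It is uncorrelated
with $h(z)$, and its covariance with $h(w)$ is $2pr^{p-1}\sqrt{1-r^2}$.
Thus $\Var\Lambda=\frac23+\frac89s^k[1-ks^{k-1}(1-s)]$. We use
$\frac32-1/y\le\frac94(y-\frac23)$ and expand the logarithms:
\[
\Xi\le-\bigl(s+s^2+\tfrac43s^3+2s^4+\tfrac{16}5s^5\bigr)+\tfrac43s^{p-1}
+2u_0^2s^k\bigl[1-ks^{k-1}(1-s)\bigr]\,.
\]
For $k=2$ this is at most $-s(1-5.6s+13.2s^2-11.2s^3)$. The cubic is
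decreasing and equals $0.1$ at $s=\frac12$. For $k\ge3$ we use
$s+s^2+\frac43s^3+2s^4\ge\frac{25}3s^3$ and $2u_0^2s^k\le8.1s^3$. In both
cases $\Xi<0$ for $s>0$.

{\it Two isotropic points.} We choose the phases, and replace $w$ by
$\bar w$ if necessary, so that $r=\langle z,w\rangle\ge s=z^Tw\ge0$. Then
\[
\det G=(1-r^2)^2\prod_\pm(1-x_\pm)\,,\qquad x_\pm=\frac{s^2}{(1\pm r)^2}\,.
\]
The same formula gives $\det G'$, with $r^{p-1},s^{p-1}$ in place of $r,s$
and with corresponding quantities $x'_\pm$. Positivity of $G$ implies
$r+s\le1$, so $s\le\frac12$.

We take $\Lambda=\Lambda_h(z,w)/2$. The second term of Eq.~(\ref{cov})
contributes only to the covariance between the two points, and
\[
2\Var\Lambda=\tau(r)+s^p\bigl[(1+p\beta r)^2+p\beta^2\bigr]
=\tau(r)+\frac{s^p\,\Gamma}{(1-r^2)^2}\,.
\]
The last equation defines $\Gamma$. With $\omega=1/(1+pr^{p-2})$ we have
$\Delta\ge(1-r^2)/\omega$, and therefore
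\begin{equation}
\label{Gam}
\Gamma\le(1-r^2\omega)^2+r^p\omega(1-\omega)\le1\,.
\end{equation}
Since $\tau\ge1$, Eqs.~(\ref{Xi}) and~(\ref{test}) give
\[
\Xi\le2\Upsilon_{u_0}(r)+\frac12\sum_\pm\ln\frac{1-x_\pm}{1-x'_\pm}
+\frac{2u_0^2s^p\,\Gamma}{(1-r^2)^2}\,.
\]
From $s\le\frac12$ we get $x'_+\le x_+$, $x'_-\le x_-/16$ and
$x'_++x'_-\le(x_++x_-)/16$. Each logarithm is at most
$-(x-x')-\frac12(x-x')^2$. Hence $\Xi\le2\Upsilon_{u_0}(r)$ provided that
\begin{equation}
\label{last}
2u_0^2s^{p-2}\,\Gamma\le\frac{15}{16}(1+r^2)
+0.21\,s^2\Bigl(\frac{1+r}{1-r}\Bigr)^2.
\end{equation}
For $p\ge6$ the left--hand side is at most $2p\,2^{2-p}\le\frac34$. For
$p=4$ and $s\le0.4$ it is at most $6.6s^2\le\frac{15}{16}(1+s^2)$. For
$p=4$ and $0.4\le s\le0.5$ we have $0.4\le r\le0.6$, and Eq.~(\ref{Gam})
gives $\Gamma\le0.85$. The left--hand side is then at most $5.61s^2$,
while the right--hand side is at least $5.8s^2$. So Eq.~(\ref{last})
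always holds, and Eq.~(\ref{ups}) completes the proof.

\begin{thebibliography}{99}
\bibitem{mon} K. K. Mon and J. B. French, Ann. Phys. (N.Y.) {\bf 95}
(1975) 90.
\bibitem{asa} T. Asaga, L. Benet, T. Rupp and H. A. Weidenm\"uller, {\it
Spectral properties of the $k$--body embedded Gaussian ensembles of random
matrices for Bosons}, arXiv:cond-mat/0107364.
\bibitem{her} S. Hern\'andez--Quiroz and L. Benet, {\it Nearest--neighbor
distributions and tunneling splittings in interacting many--body
two--level boson systems}, arXiv:0911.4702.
\bibitem{tal} J. Tall and S. Tomsovic, {\it Double--scaled bosonic and
fermionic embedded ensembles, complex SYK, and the dual Hilbert space},
arXiv:2604.14522.
\bibitem{bij} R. Bijker and A. Frank, {\it Mean--field analysis of
interacting boson models with random interactions}, arXiv:nucl-th/0111009.
\bibitem{whi} C. White, A. Volya, D. Mulhall and V. Zelevinsky, {\it Are
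the ground states of randomly interacting bosons random?},
arXiv:2212.00848.
\bibitem{cha} N. D. Chavda, P. Rao, V. K. B. Kota and M. Vyas, {\it
Distribution of lowest eigenvalue in $k$--body bosonic random matrix
ensembles}, arXiv:2405.00190.
\bibitem{fyo} Y. V. Fyodorov, Phys. Rev. Lett. {\bf 92} (2004) 240601.
\bibitem{auf} A. Auffinger, G. Ben Arous and J. \v Cern\'y, Commun. Pure
Appl. Math. {\bf 66} (2013) 165.
\bibitem{sub} E. Subag, Ann. Probab. {\bf 45} (2017) 3385,
arXiv:1504.02251.
\bibitem{sz} E. Subag and O. Zeitouni, Probab. Theory Relat. Fields
{\bf 168} (2017) 773.
\bibitem{ken} J. Kent--Dobias and J. Kurchan, {\it Complex complex
landscapes}, arXiv:2012.06299.
\bibitem{dar} S. Dartois and B. McKenna, {\it Injective norm of real and
complex random tensors I}, arXiv:2404.03627.
\bibitem{kim} J. Kim and D. Pollard, Ann. Statist. {\bf 18} (1990) 191.
\bibitem{aza} J.--M. Aza\"\i s and M. Wschebor, {\it Level Sets and
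Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{ban} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent.
Math. {\bf 234} (2023) 419.
\bibitem{bar} A. D. Barbour, L. Holst and S. Janson, {\it Poisson
Approximation}, Oxford University Press, 1992.
\bibitem{chr} M. Christandl, R. K\"onig, G. Mitchison and R. Renner,
Commun. Math. Phys. {\bf 273} (2007) 473.
\bibitem{lnr} M. Lewin, P. T. Nam and N. Rougerie, {\it Remarks on the
quantum de Finetti theorem for bosonic systems}, arXiv:1310.2200.
\bibitem{lnss} M. Lewin, P. T. Nam, S. Serfaty and J. P. Solovej, Commun.
Pure Appl. Math. {\bf 68} (2015) 413.
\end{thebibliography}

\end{document}
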